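\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\allowdisplaybreaks[2]

\begin{document}

\title{Stopping conjugate gradients without the noise level:\\
an analysis of quasi-optimality for descent methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
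Large inverse problems are regularized by stopping an iterative solver, usually
conjugate gradients, whose iterates depend nonlinearly on the data. We prove that
the quasi-optimality criterion, which does not use the noise level, selects an
iterate that is rate-optimal on average. The oracle inequality holds for all
moments, and simultaneously for conjugate gradients with or without restarts,
steepest descent and gradient methods with line search. For conjugate gradients
we also determine the small noise limit of the error in terms of a Krein string.
In numerical differentiation with a Brownian prior the error is asymptotically
about $1.09$ times the Bayes risk.
\end{abstract}

\section{Introduction}

Let $y=Ax+\xi$ be a noisy observation of an unknown element $x$ of a Hilbert
space under a compact operator $A$. When the problem is too large for a singular
value decomposition, the standard approach is to run conjugate gradients (CG) on
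the normal equation and to select one of the iterates. We ask whether this
selection can be made optimally when neither the size nor the colour of the noise
is known.

For Tikhonov's regularized solutions $x_\alpha$ the classical tool is the
quasi-optimality criterion, which minimizes $\norm{\alpha\,dx_\alpha/d\alpha}$.
In the variable $t=1/\alpha$ this is time multiplied by speed,
$t\norm{dx/dt}$. A gradient iteration $(\hat x_n)$ carries a natural time $t_n$,
its accumulated step size, and the criterion becomes
\[
t_n\,\frac{\norm{\hat x_{n+1}-\hat x_n}}{t_{n+1}-t_n}\rightarrow\min_n!
\]
For CG this quantity is obtained from scalars which the algorithm computes anyway.

By the theorem of Bakushinskii (1984), no rule of this kind converges in the
worst case. Bauer and Rei\ss\ (2008) showed that quasi-optimality is nevertheless
rate-optimal on average for spectral cut-off, and they raised the question of
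other regularization methods. Their proof uses that the increments of the
estimator are Gaussian vectors. For CG this fails, because the filter applied to
the data is itself an oscillating polynomial determined by the data.

Our message is that the average case optimality of the criterion does not depend
on linearity, and hardly on the algorithm. Theorem \ref{Main} gives one oracle
inequality for all methods that decrease the misfit sufficiently in each step,
even if their step sizes are chosen by an adversary. For CG, Theorem \ref{Limit}
goes beyond rates. As the noise vanishes, the random filter converges to a
deterministic entire function, and this yields the exact limit of the error.

The regularizing properties of CG for a known noise level go back to Nemirovskii
(1986), see the monograph Hanke (1995). The time $t_n$ is, up to an additive
constant, the slope at zero of the residual polynomial, which is central in these
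works. Random noise is treated by Blanchard and Math\'e (2012) and by Hucker and
Rei\ss\ (2024), whose stopping rules need the noise level or an estimate of it.
Hucker, Rei\ss\ and Stark (2025) compare the prediction errors of CG and gradient
flow. For an unknown noise level, Hanke (1995) and Hanke and Raus (1996) give a
residual based rule with a posteriori bounds, and Morigi, Reichel, Sgallari and
Zama (2006) propose to stop at the smallest step. Quasi-optimality has been
analysed for linear filters by Kindermann and Neubauer (2008) and Kindermann
(2011), and for convex penalties by Kindermann and Raik (2019), under conditions
on the noise realization. Other rules for white noise of unknown level are due to
Becker (2011) and Jahn (2022). We know of no earlier oracle inequality for
quasi-optimality applied to CG or steepest descent, and of no earlier exact error
asymptotics for CG in this setting.

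Section \ref{SecFrame} describes the setting and Section \ref{SecMath} states the
results. In Section \ref{SecAppl} the limit is evaluated in closed form for
numerical differentiation. Section \ref{SecPersp} lists what remains open, and
all proofs are collected in Section \ref{SecProofs}.

\section{The framework}\label{SecFrame}

\subsection{Observations and estimators}

Let $A$ be a compact injective operator between infinite-dimensional real Hilbert
spaces, scaled so that $\norm A=1$. The operator $T=A^*A$ has an orthonormal
eigenbasis $(u_k)$ with eigenvalues $\tau_k=\lambda(k)^2$, where
$1=\tau_1\ge\tau_2\ge\dots$. In singular coordinates the data are
$y_k=\lambda(k)x_k+\eps(k)\xi_k$ with standard normal $\xi_k$, or equivalently
\[
\tilde x_k=x_k+\sigma(k)\xi_k,\qquad \sigma(k):=\eps(k)/\lambda(k).
\]
These coordinates serve only for the analysis. The algorithms use $T$ and
$w:=A^*y=\sum_k\tau_k\tilde x_ku_k$. Put
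\[
f(v):=\norm{Av}^2-2\langle w,v\rangle,\qquad g(v):=w-Tv=-\tfrac12\nabla f(v).
\]
Thus $f(v)$ is the misfit $\norm{Av-y}^2$ without the constant $\norm y^2$, which
is infinite for white noise.

\begin{definition}\label{DefDescent}
Let $\kappa\in(0,1]$. A \emph{$\kappa$-descent sequence} is given by
\[
\hat x_0=0,\qquad \hat x_{n+1}=\hat x_n+a_n\,g(\bar x_n),
\]
where $\bar x_n$ is a convex combination of $\hat x_0,\dots,\hat x_n$, the steps
$a_n>0$ satisfy $\sum_na_n=\infty$, and with $m_n:=\norm{g(\bar x_n)}$
\begin{equation}\label{EqDescent}
f(\hat x_{n+1})+\kappa\,a_nm_n^2\le f(\hat x_n)\le f(\bar x_n),\qquad n\ge0.
\end{equation}
\end{definition}

There is no restriction on how $a_n$ and $\bar x_n$ depend on the data.

\begin{example}
For $\bar x_n=\hat x_n$, condition \eqref{EqDescent} is Armijo's condition of
sufficient decrease. It covers Landweber iteration with a fixed step in $(0,2)$,
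steepest descent (with $\kappa=1$ and $a_n\ge1$), and backtracking line searches
whose trial steps are bounded away from zero.
\end{example}

\begin{example}\label{ExCG}
With $g_n=g(\hat x_n)$ and $d_0=g_0$, the CG iteration reads
\[
\hat x_{n+1}=\hat x_n+\alpha_nd_n,\qquad
\alpha_n=\frac{\norm{g_n}^2}{\norm{Ad_n}^2},\qquad
d_{n+1}=g_{n+1}+\frac{\norm{g_{n+1}}^2}{\norm{g_n}^2}\,d_n .
\]
Recall from Hestenes and Stiefel (1952) that the $g_n$ are orthogonal and that
$\hat x_n$ minimizes $f$ over the span of $g_0,\dots,g_{n-1}$. Since
$d_n=\norm{g_n}^2\sum_{j\le n}g_j/\norm{g_j}^2$, the iteration has the required
form with
\[
m_n^{-2}=\sum_{j\le n}\norm{g_j}^{-2},\qquad
\bar x_n=m_n^2\sum_{j\le n}\frac{\hat x_j}{\norm{g_j}^2},\qquad
a_n=\frac{\alpha_n\norm{g_n}^2}{m_n^2}.
\]
The average $\bar x_n$ is known from residual smoothing (Zhou and Walker 1994).
We have $f(\hat x_n)\le f(\bar x_n)$ by minimality, and
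\[
f(\hat x_n)-f(\hat x_{n+1})=a_nm_n^2=a_n^2\norm{Ag(\bar x_n)}^2,
\]
whence $a_n\ge1$. So CG is a $1$-descent sequence. The same argument, applied to
each cycle, covers CG with arbitrary restarts. In our model $w$ almost surely has
infinitely many nonzero coordinates, so the iteration does not terminate.
\end{example}

\subsection{Assumptions}

The solution $x$ is a centred Gaussian element with $\E x_k^2=\gamma(k)^2$,
independent of the jointly Gaussian sequence $(\xi_k)$. We speak of the
\emph{diagonal model} if all $x_k$ and $\xi_k$ are independent, as in Bauer and
Rei\ss\ (2008). For $t\ge1$ define
\[
s(t):=\sum_{\tau_k\ge1/t}\sigma(k)^2\quad\text{(variance)},\qquad
b(t):=\sum_{\tau_k\le1/t}\gamma(k)^2\quad\text{(mean squared bias)}.
\]
We impose their condition of geometric growth and decay, expressed in the
variable $t$.

\begin{assumption}\label{Ass}
We have $0<s(1)\le b(1)<\infty$, and there are $\eta\in(0,1)$ and $D\ge2$ such that
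for all $t,h\ge1$
\[
D^{-1}h^\eta\le\frac{s(ht)}{s(t)}\le Dh^{2-\eta},\qquad
D^{-1}h^\eta\le\frac{b(t)}{b(ht)}\le Dh^{D}.
\]
\end{assumption}

The exponent $2-\eta$ ensures $\E\norm w^2<\infty$, so that the iterations are
defined.

\begin{example}\label{ExRates}
The assumption holds for all small $\delta$, with $\eta$ and $D$ independent of
$\delta$, in the following cases.
\begin{enumerate}
\item[(a)] White noise $\eps(k)=\delta$, with $\lambda(k)\asymp k^{-\beta}$ and
$\gamma(k)\asymp k^{-\beta'}$ for $\beta,\beta'>1/2$.
\item[(b)] Noise $\eps(k)\asymp\delta k^{-c}$, $c\ge0$, with
$\lambda(k)\asymp e^{-\beta k}$ and $\gamma(k)\asymp e^{-\beta'k}$ for
$\beta,\beta'>0$.
\end{enumerate}
In case (b) with $c>1/2$, the noise condition of the deterministic theory fails
almost surely (Kindermann, Pereverzyev and Pilipenko 2018).
\end{example}

Our benchmarks are the risk $R$ of the best spectral cut-off and, in the diagonal
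model, the Bayes risk $R_B$, which is the smallest root mean squared error of any
estimator:
\[
R^2:=\inf_{N\ge0}\Big(\sum_{k\le N}\sigma(k)^2+\sum_{k>N}\gamma(k)^2\Big),\qquad
R_B^2=\sum_k\frac{\gamma(k)^2\sigma(k)^2}{\gamma(k)^2+\sigma(k)^2}.
\]
If $\gamma(k)/\sigma(k)$ is decreasing up to a constant factor, as in Example
\ref{ExRates}, then $R\asymp R_B$. To see this, cut off just before the first $k$
with $\gamma(k)<\sigma(k)$.

\subsection{Choosing the regularization parameter}

\begin{definition}\label{DefRule}
For a descent sequence let $t_n:=1+a_0+\dots+a_{n-1}$ and
\[
\psi_n:=t_n\frac{\norm{\hat x_{n+1}-\hat x_n}}{t_{n+1}-t_n}=t_nm_n,\qquad
n^*:=\argmin_{n\ge0}\psi_n .
\]
Ties may be broken arbitrarily.
\end{definition}

Starting the clock at $t_0=1$ corresponds to the usual restriction
$\alpha\le\norm A^2$. The rule has no tuning constant and needs no subsampling.
Some weighting of the increments is necessary, since for Landweber iteration
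$\norm{\hat x_{n+1}-\hat x_n}$ decreases to zero.

\subsection{Intuition for the proof}

Split the spectrum at a large multiple of $1/t$. By time $t$ the iteration cannot
have moved far in the directions of small eigenvalues, whatever its steps were.
In the directions of large eigenvalues, any remaining misfit produces a large
gradient, and \eqref{EqDescent} then forces the misfit to fall quickly. Hence the
iterate stays close to a spectral cut-off estimator, and its speed is controlled
by Gaussian quadratic forms in which the algorithm no longer appears.

For the exact limit we use that the CG recursion is the equation of a vibrating
string loaded with point masses. The spectral measure of this string is that of
the data, and it obeys a law of large numbers. A string depends continuously on
its spectral measure, so the whole CG path has a deterministic limit.

\section{The mathematical analysis}\label{SecMath}

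\subsection{Bounds for fixed data}

Let $\mu$ be the measure with mass $\tau_k^2\tilde x_k^2$ at each point $\tau_k$,
that is, the spectral measure of $w$. Write $g(\hat x_n)=r_n(T)w$ with the
residual polynomial $r_n$. For $M\ge1$, $K:=M/\kappa$ and $t\ge1$ define
\begin{gather*}
L(t)^2:=t^2\int(1-t\tau)_+^2\,d\mu(\tau),\qquad
U(t)^2:=t^2\int\min\Big(1,\frac K{t\tau}\Big)^{M+1}d\mu(\tau),\\
\hat x^{\rm cut}(t):=\sum_{\tau_k>K/t}\tilde x_ku_k .
\end{gather*}

\begin{proposition}\label{Prop}
For every $w$ and every $\kappa$-descent sequence the following holds.
\begin{enumerate}
\item[(a)] For all $n$ we have $\psi_n\ge L(t_n)$.
\item[(b)] For all $n$ we have
\[
\norm{\hat x_n-\hat x^{\rm cut}(t_n)}\le2e^KU(t_n),\qquad
\int_{\tau>K/t_n}\frac{r_n(\tau)^2}\tau\,d\mu\le\frac{2e^{2K}U(t_n)^2}{t_n}.
\]
\item[(c)] For every $t\ge1$ there is an $n$ with $t_n\le2t$ and
$\psi_n\le4\kappa^{-1/2}e^KU(t)$.
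\end{enumerate}
\end{proposition}

\subsection{Main result}

\begin{theorem}\label{Main}
Grant Assumption \ref{Ass} and let $\kappa\in(0,1]$. There are random variables
$W_1,W_2$ such that almost surely, simultaneously for all $\kappa$-descent
sequences, the minimum in Definition \ref{DefRule} is attained and
\[
\norm{\hat x_{n^*}-x}\le W_1\,\psi_{n^*},\qquad \psi_{n^*}\le W_2\,R .
\]
In the diagonal model the moments of every order $\alpha>0$ of $W_1$, $W_2$ and
$W_1W_2$ are bounded in terms of $\alpha,\kappa,\eta,D$ only. In particular, every
measurable descent method satisfies
\[
\E\big[\norm{\hat x_{n^*}-x}^\alpha\big]^{1/\alpha}\le C(\alpha,\kappa,\eta,D)\,R .
\]
If the coordinates of $x$, and those of the noise, are arbitrarily correlated, the
same holds for all $\alpha<1$.
\end{theorem}

In the diagonal model of Example \ref{ExRates}, CG with quasi-optimality is
therefore within a constant of the best estimator that knows all $\gamma(k)$ and
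$\sigma(k)$. The minimal value of the criterion is a computable error estimate. In
contrast to the theorem of Bauer and Rei\ss\ (2008), all moments are controlled
even if each dyadic part of the spectrum contains only one eigenvalue.

\begin{remark}
Let $t^\#=2^{j^\#}$, where $j^\#$ is the largest $j\ge0$ with $s(2^j)\le b(2^j)$.
The proof only uses that $\psi_{n^*}\le\psi_n$ whenever $t_n\le2t^\#$. The theorem
thus remains true if we minimize over a finite run, provided the run passes the
time $2t^\#$.
\end{remark}

\subsection{The exact limit for conjugate gradients}

A \emph{string} is a nondecreasing right-continuous function $S:\R\to[0,\infty]$,
not identically zero, such that $z_+:=\sup\{z:S(z)<\infty\}>-\infty$ and
$\Theta(z):=\int_{-\infty}^zS(v)\,dv$ is finite for $z<z_+$. Let $\varphi$ solve
\begin{equation}\label{EqString}
\varphi(z,\tau)=1-\tau\int_{-\infty}^z(z-v)\varphi(v,\tau)\,dS(v),\qquad z<z_+ .
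\end{equation}
The \emph{spectral measure} $\nu$ of the string lives on $[0,\infty)$ and satisfies
\begin{equation}\label{EqParseval}
\int h^2\,dS=\int\Big(\int h(z)\varphi(z,\tau)\,dS(z)\Big)^2d\nu(\tau)
\end{equation}
for all $h\in L^2(dS)$ with compact support in $(-\infty,z_+)$. This identity
determines $\nu$ when $S$ is unbounded on $(-\infty,z_+)$. We use the following
result of Kotani (2013). In the numbering of the arXiv version it combines Theorem
1, Corollary 1, Theorem 3 with a power as scale function, and the proof of Theorem 2.

\begin{theorem}[Kotani]\label{Kotani}
Every nonzero measure $\nu$ on $[0,\infty)$ of polynomial growth is the spectral
measure of a string $S$, which is unique up to translation. Let $S_i$ be strings
with $\Theta_i(0)=1$ and $\Theta_i$ unbounded on $(-\infty,z_{+,i})$. Suppose that
their spectral measures satisfy $\nu_i([0,\tau])\le C(1+\tau)^N$ with fixed $C,N$,
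and $\nu_i([0,\tau])\to\nu([0,\tau])$ at all continuity points. Then, for a
suitable translate of $S$, we have $S_i\to S$ at all continuity points,
$\lim_{z\to-\infty}\sup_i\Theta_i(z)=0$, and $\varphi_i\to\varphi$ locally
uniformly on $(-\infty,z_+)\times\mathbb C$.
\end{theorem}

The use of such continuity theorems for scaling limits goes back to Kasahara
(1975). For orthogonal polynomials of a fixed measure see Eichinger, Luki\'c and
Woracek (2024).

For $0<p<2$ and $q>0$, let $S$ be the string with spectral measure
\[
d\mu_\infty(\tau):=(\tau^{1+q}+\tau^{1-p})\,d\tau .
\]
We shall see that $\Theta$ takes every value $t>0$, at a unique point $Z(t)<z_+$.
Define
\begin{gather*}
r_\infty(t,\tau):=\varphi(Z(t),\tau),\qquad \Psi(t):=t\,S(Z(t))^{-1/2},\\
\mathcal E(t):=\int_0^\infty\Big(r_\infty(t,\tau)^2\tau^{q-1}
+(1-r_\infty(t,\tau))^2\tau^{-p-1}\Big)d\tau,\qquad
\mathcal E_B:=\int_0^\infty\frac{\tau^{q-1}\,d\tau}{1+\tau^{p+q}} .
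\end{gather*}
These objects depend on $p$ and $q$ only.

\begin{theorem}\label{Limit}
In the diagonal model let $\sigma(k)=\delta\sigma_0(k)>0$ and, with positive
constants,
\[
\lambda(k)\sim c_1k^{-\beta},\qquad\gamma(k)^2\sim c_2k^{-2\beta q-1},\qquad
\sigma_0(k)^2\sim c_3k^{2\beta p-1}.
\]
Then $b(t)\sim c_bt^{-q}$ and $s(t)\sim c_s\delta^2t^p$, and we define
$t_\delta,R_\delta>0$ by $R_\delta^2=qc_bt_\delta^{-q}=pc_s\delta^2t_\delta^p$.
For almost every $(x,\xi)$ the CG iteration has the following properties as
$\delta\to0$.
\begin{enumerate}
\item[(a)] If $n=n(\delta)$ satisfies $t_n/t_\delta\to t\in(0,\infty)$ along a
sequence of noise levels, then along this sequence
$r_n(\tau/t_\delta)\to r_\infty(t,\tau)$ locally uniformly in $\tau$, and
\[
\norm{\hat x_n-x}^2/R_B^2\to\mathcal E(t)/\mathcal E_B .
\]
\item[(b)] We have $\psi_{n^*}/R_\delta\to\min\Psi$. The ratio $t_{n^*}/t_\delta$
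stays in a compact subset of $(0,\infty)$, and all its limit points minimize $\Psi$.
\end{enumerate}
In particular, if $\Psi$ has a unique minimizer $t_*$, then
$\norm{\hat x_{n^*}-x}^2/R_B^2\to\mathcal E(t_*)/\mathcal E_B$ almost surely.
\end{theorem}

\section{Application}\label{SecAppl}

\subsection{The differentiation problem}

We observe the primitive $v\mapsto\int_0^vx$ of a function $x\in L^2[0,1]$ in white
noise of unknown level $\delta$. The prior is $x(v)=B(1-v)$ with a Brownian motion
$B$. Its covariance is a multiple of $A^*A$, so the model is diagonal. After
scaling, $\lambda(k)=1/(2k-1)$ and $\gamma(k)$ is proportional to $\lambda(k)$.
Theorem \ref{Limit} applies with $\beta=1$, $p=3/2$ and $q=1/2$.

\subsection{The limiting efficiency}

In this case the string can be found explicitly. For $\theta>0$ put
\begin{gather*}
\Delta=\sinh\theta-\sin\theta,\qquad P=\frac{\sinh\theta+\sin\theta}\Delta,\qquad
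Q=\frac{\cosh\theta+\cos\theta}\Delta,\\
t(\theta)=\frac{\theta^2}4-\theta Q+P,\qquad
H(\theta)=P\Big(\theta P-2\,\frac{\cosh\theta-\cos\theta}\Delta\Big),\\
\mathrm{eff}(\theta)=\frac{8\sinh(\theta/2)\sin(\theta/2)}\Delta
+(\theta-2Q)\,t(\theta)-\frac{\theta^3}{12}+\frac{\theta^2Q}2-\theta P .
\end{gather*}

\begin{theorem}\label{Diff}
The equation $H(\theta)^2=t(\theta)$ has exactly one root $\theta_*>0$. In the
differentiation problem, CG with the quasi-optimality criterion satisfies
\[
\lim_{\delta\to0}\norm{\hat x_{n^*}-x}^2/R_B^2=\mathrm{eff}(\theta_*)
\qquad\text{almost surely.}
\]
\end{theorem}

Evaluating the formulas gives
\[
\begin{array}{c|ccc}
\theta&H(\theta)^2&t(\theta)&\mathrm{eff}(\theta)\\\hline
2.20&0.2529&0.2537&1.192\\
2.21&0.2564&0.2562&1.188
\end{array}
\]
so that $\theta_*\approx2.209$ and $\mathrm{eff}(\theta_*)\approx1.189$. The error
is thus about $1.090$ times the Bayes risk. For comparison, the best spectral
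cut-off has
\[
\frac{R^2}{R_B^2}\to\frac{\min_{\tau>0}(2\tau^{1/2}+\frac23\tau^{-3/2})}{\pi/\sqrt2}
=\frac{8\sqrt2}{3\pi}\approx1.200 .
\]
In this problem CG with quasi-optimality, using neither the noise level nor the
singular vectors, is slightly better than the spectral cut-off oracle.

\section{Perspectives}\label{SecPersp}

We have proved that $\Psi$ has a unique minimizer only for $(p,q)=(3/2,1/2)$. For
other exponents Theorem \ref{Limit} confines the limits of the error to those
given by the minimizers. The unweighted rule
$\norm{\hat x_{n+1}-\hat x_n}\to\min$ for CG is not covered. It would require lower
bounds on each single step $a_n$, which the string limit does not provide. Finally,
all results concern exact arithmetic. Proposition \ref{Prop} uses no orthogonality,
so it may be a starting point for an analysis of rounding errors.

\section{Proofs}\label{SecProofs}

We start with a standard fact, compare Lemma 6.1 in the preprint of Bauer and
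Rei\ss\ (2008).

\begin{lemma}\label{LemGauss}
Let $G$ be the squared norm of a centred Gaussian vector in a Hilbert space, with
$0<\E G<\infty$. Then $\E[G^\alpha]\le C_\alpha(\E G)^\alpha$ and
$\PP(G\le\eps\,\E G)\le\sqrt{e\eps}$ for all $\alpha,\eps>0$.
\end{lemma}

\begin{proof}
We may assume $G=\sum_ic_i\zeta_i^2$ with independent standard normal $\zeta_i$,
$c_i\ge0$ and $\sum c_i=1$. The first claim follows from Jensen's inequality. For
$u>0$ we have
\[
\PP(G\le\eps)\le e^{u\eps}\prod_i(1+2uc_i)^{-1/2}\le e^{u\eps}(2u)^{-1/2},
\]
and we take $u=1/(2\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop}]
\emph{Small eigenvalues.} Call a polynomial $r$ \emph{$t$-stable} if
\[
\abs{r(\tau)-1}\le e^{t\tau}-1\quad(\tau\ge0),\qquad
1-t\tau\le r(\tau)\le1\quad(0\le\tau\le1/t).
\]
These polynomials form a convex set which increases with $t$. If $r$ and $\bar r$
are $t$-stable and $a\ge0$, then $r-a\tau\bar r$ is $(t+a)$-stable. Indeed,
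$e^{t\tau}(1+a\tau)\le e^{(t+a)\tau}$, and $0\le\bar r\le1$ on $[0,1/t]$.

Write $g(\bar x_n)=\bar r_n(T)w$. Then $\bar r_n$ is a convex combination of
$r_0,\dots,r_n$, while $r_0=1$ and $r_{n+1}=r_n-a_n\tau\bar r_n$. By induction $r_n$
and $\bar r_n$ are $t_n$-stable. Since $m_n^2=\int\bar r_n^2\,d\mu$, this proves (a).

Introduce $B:=e^{2K}/K$, $B':=B-1/K$, $V(t):=U(t)^2/t^2$ and, for $t>0$,
\[
N(t):=\mu((0,K/t]),\qquad F(t):=-\int_{\tau>K/t}\frac{d\mu}\tau .
\]
Note that $N\le V$, and that $F=0$ on $(0,1]$ because $K\ge1$. If $g(v)=r(T)w$ with
$r(0)=1$, then $f(v)=\int(r^2-1)\tau^{-1}d\mu$. For $t$-stable $r$ and $\tau\le K/t$
we have $\abs{r^2-1}/\tau\le(e^{2t\tau}-1)/\tau\le B't$, and therefore
\begin{equation}\label{EqSplit}
\Big|f(v)-F(t)-\int_{\tau>K/t}\frac{r^2}\tau\,d\mu\Big|\le B'tN(t).
\end{equation}

\emph{Large eigenvalues.} Let $\Phi$ be the piecewise linear function on
$[1,\infty)$ with $\Phi(t_n)=f(\hat x_n)$, and let $m(t):=m_n$ on $[t_n,t_{n+1})$.
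Then $\Phi(1)=0$, and $\Phi'\le-\kappa m^2$ by \eqref{EqDescent}. For
$t\in(t_n,t_{n+1})$, \eqref{EqDescent} and \eqref{EqSplit} give
\[
\Phi(t)\le f(\bar x_n)\le F(t)+B'tN(t)+\frac tK\,m(t)^2
\le F(t)+B'tN(t)-\frac tM\,\Phi'(t).
\]
This says $(t^M\Phi)'\le Mt^{M-1}(F+B'tN)$. Integration and Fubini's theorem yield
\begin{align*}
t^M(\Phi(t)-F(t))
&\le\int_0^tMv^{M-1}(F(v)-F(t))\,dv+B'\int_0^tMv^MN(v)\,dv\\
&=\frac1K\int_{\tau>K/t}\Big(\frac K\tau\Big)^{M+1}d\mu
+\frac{B'M}{M+1}\int\min\Big(t,\frac K\tau\Big)^{M+1}d\mu\\
&\le Bt^{M+1}V(t).
\end{align*}
By convexity $\Phi(t)\ge f(\hat x_n+(t-t_n)g(\bar x_n))$ on $[t_n,t_{n+1}]$, and the
residual polynomial of this point is $t$-stable. Using \eqref{EqSplit} again, we
arrive at
\begin{equation}\label{EqEnergy}
-BtN(t)\le\Phi(t)-F(t)\le BtV(t),\qquad t\ge1.
\end{equation}

For $t=t_n$, \eqref{EqSplit} and \eqref{EqEnergy} show
$\int_{\tau>K/t}r_n^2\tau^{-1}d\mu\le2BtV(t)$, which implies the second bound in (b).
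The first one follows from
\begin{align*}
\norm{\hat x_n-\hat x^{\rm cut}(t)}^2
&=\int_{\tau>K/t}\frac{r_n^2}{\tau^2}\,d\mu
+\int_{\tau\le K/t}\frac{(1-r_n)^2}{\tau^2}\,d\mu\\
&\le\frac{2B}Kt^2V(t)+\frac{e^{2K}}{K^2}t^2N(t)\le3e^{2K}U(t)^2 .
\end{align*}

Finally, for any $t\ge1$ we have $F(t)-F(2t)\le2tN(t)/K\le BtV(t)$. Hence by
\eqref{EqEnergy}
\[
\kappa\int_t^{2t}m(v)^2\,dv\le\Phi(t)-\Phi(2t)\le4BtV(t).
\]
So $m(v)^2\le4BV(t)/\kappa$ for some $v\in[t,2t]$. The index $n$ with
$t_n\le v<t_{n+1}$ satisfies (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Take $M=D+2$. Constants, including those hidden in $\lesssim$, depend only on
$\kappa,\eta,D$ and on the order of the moment under consideration.

\emph{The risk profile.} Put $\rho_j^2:=s(2^j)+b(2^j)$ for $j\ge0$ and
$\rho_\#:=\rho_{j^\#}$. We have $s(t^\#)\le b(t^\#)$ and $s(2t^\#)>b(2t^\#)$. By
Assumption \ref{Ass} all four numbers are of order $\rho_\#^2$, and
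\begin{equation}\label{EqProfile}
\rho_j^2\gtrsim2^{\eta\abs{j-j^\#}}\rho_\#^2,\qquad
2^{-Di}\rho_j^2\lesssim\rho_{j+i}^2\lesssim2^{(2-\eta)i}\rho_j^2\qquad(i,j\ge0).
\end{equation}
A cut-off either keeps all coordinates with $\tau_k\ge1/t^\#$ or discards all with
$\tau_k\le1/(2t^\#)$. Thus $R^2\ge\min(s(t^\#),b(2t^\#))\gtrsim\rho_\#^2$.

\emph{Upper bounds.} For $t\in[2^j,2^{j+1}]$ we have $U(t)\le2U(2^j)$ and
\[
\norm{\hat x^{\rm cut}(t)-x}^2\le E_j^2
:=\sum_{\tau_k\ge2^{-j-1}}\sigma(k)^2\xi_k^2+\sum_{\tau_k\le K2^{-j}}x_k^2 ,
\]
where $\E E_j^2=s(2^{j+1})+b(\max(1,2^j/K))\lesssim\rho_j^2$. The $\tilde x_k$ with
$2^{-i-1}<\tau_k\le2^{-i}$ have total variance at most
$s(2^{i+1})+b(2^i)\lesssim\rho_i^2$. By \eqref{EqProfile} and $M-1>D$,
\[
\E U(2^j)^2\lesssim\sum_{i\ge j}4^{j-i}\rho_i^2
+\sum_{0\le i<j}2^{-(M-1)(j-i)}\rho_i^2\lesssim\rho_j^2 .
\]
In particular $\norm w=U(1)$ is finite almost surely. By Lemma \ref{LemGauss} every
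moment of $X_j:=(E_j+U(2^j))/\rho_j$ is bounded uniformly in $j$.

\emph{Lower bounds.} For $t\in[2^j,2^{j+1}]$ we have
\[
L(t)^2\ge L_j^2:=\frac14\sum_{\tau_k\le2^{-j-2}}(2^j\tau_k)^2\tilde x_k^2 .
\]
Let $d$ be the smallest integer with $2^{\eta d}\ge2D$. Let $G_i$ be the sum of
$\tilde x_k^2$ over the block $2^{-i-d}\le\tau_k\le2^{-i}$. Then
\[
\E G_i\ge s(2^{i+d})-s(2^i)+b(2^i)-b(2^{i+d})\ge\rho_i^2/2 .
\]
Fix $N\ge1$ and consider $i=j+2+l(d+1)$ for $0\le l<N$. These blocks are disjoint,
and \eqref{EqProfile} gives $L_j^2\ge c_N\rho_j^2\,G_i/\E G_i$ for each of them. In
the diagonal model the $G_i$ are independent, so Lemma \ref{LemGauss} yields
\[
\PP(L_j\le\eps\rho_j)\le C_N\eps^N .
\]
In general this holds with $N=1$. Hence $Y_j:=\rho_j/L_j$ has uniformly bounded
moments of every order in the diagonal model, and of every order below one in
general.

\emph{Conclusion.} By Proposition \ref{Prop} there is a constant $C_0$ such that
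every $\kappa$-descent sequence satisfies
\begin{gather*}
\norm{\hat x_n-x}\le C_0X_j\rho_j\quad\text{and}\quad\psi_n\ge\rho_j/Y_j
\qquad\text{if }t_n\in[2^j,2^{j+1}),\\
\min\{\psi_n:t_n\le2t^\#\}\le C_0X_{j^\#}\rho_\# .
\end{gather*}
The series $\sum_j(Y_j/\rho_j)^{1/2}$ has finite mean, so $\rho_j/Y_j\to\infty$
almost surely. On this event $\psi_n\to\infty$, and the minimum is attained. The
second inequality of the theorem holds with $W_2:=C_0X_{j^\#}\rho_\#/R$, which has
bounded moments of all orders.

The index $j$ with $t_{n^*}\in[2^j,2^{j+1})$ belongs to the random set
\[
J:=\{j\ge0:\rho_j\le C_0X_{j^\#}Y_j\rho_\#\},
\]
which does not depend on the sequence. So the first inequality holds with
$W_1:=C_0\sup_{j\in J}X_jY_j$. For $j\in J$, \eqref{EqProfile} gives
$1\lesssim2^{-\eta\abs{j-j^\#}/2}X_{j^\#}Y_j$. Consequently, for any $\eps>0$,
\[
\E W_1^\alpha\le C_\eps\sum_{j\ge0}2^{-\eps\eta\abs{j-j^\#}/2}\,
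\E\big[X_j^\alpha X_{j^\#}^\eps Y_j^{\alpha+\eps}\big].
\]
Take $\eps=1$ in the diagonal model and $\eps=(1-\alpha)/2$ otherwise. By H\"older's
inequality the expectations are uniformly bounded, and hence so is the series.
Another application of H\"older's inequality treats $W_1W_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Limit}]
\emph{CG as a string.} Place the mass $\norm{g_n}^{-2}$ at the point
$z_n:=-f(\hat x_n)$ for each $n\ge0$. By Example \ref{ExCG}, the resulting mass
function equals $m_n^{-2}$ on $[z_n,z_{n+1})$, and $z_{n+1}-z_n=a_nm_n^2$. Its
integral up to $z_n$ is therefore $t_n-1$, which tends to infinity. The recursion
\[
\frac{r_{n+1}-r_n}{z_{n+1}-z_n}=-\frac{\tau\bar r_n}{m_n^2}
=-\tau\sum_{j\le n}\frac{r_j}{\norm{g_j}^2}
\]
shows that the solution of \eqref{EqString} at $z_n$ is $r_n(\tau)$. Identity
\eqref{EqParseval} with $\nu=\mu$ expresses the orthogonality of the $g_n$. The total
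mass is infinite, because $m_n\to0$ by the last display in the proof of Proposition
\ref{Prop}. So this string has spectral measure $\mu$.

We apply this to the rescaled pair $(t_\delta T,\,t_\delta w/R_\delta)$. Its CG
iterates are $\hat x_n/R_\delta$, its residual polynomials $r_n(\cdot/t_\delta)$, its
steps $a_n/t_\delta$ and its speeds $t_\delta m_n/R_\delta$. Let $S_\delta$ be its
string, translated so that $\Theta_\delta(0)=1$. The spectral measure $\mu_\delta$
has mass $(t_\delta\tau_k)^2\tilde x_k^2/R_\delta^2$ at $t_\delta\tau_k$. Expanding
$\tilde x_k^2$, we write $\mu_\delta=\mu_\delta^x+2\mu_\delta^\times+\mu_\delta^\xi$.

\emph{Convergence of the measures.} Let $\zeta_k$ be i.i.d.\ and integrable, and let
$c_k\sim k^{-a-1}$ with $a>0$. Then $N^a\sum_{k\ge N}c_k\zeta_k\to\E\zeta_1/a$ almost
surely. For $c_k=k^{-a-1}$ this is the strong law combined with partial summation,
and the general case follows by applying it also to $\abs{\zeta_k}$. Hence, almost
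surely as $\tau\to0$,
\begin{equation}\label{EqLLN}
\begin{gathered}
\sum_{\tau_k\le\tau}\tau_k^2x_k^2\sim\frac{qc_b}{2+q}\tau^{2+q},\qquad
\sum_{\tau_k\le\tau}\tau_k^2\sigma_0(k)^2\xi_k^2\sim\frac{pc_s}{2-p}\tau^{2-p},\\
\sum_{\tau_k\le\tau}\tau_k^2\sigma_0(k)x_k\xi_k=o(\tau^{2+(q-p)/2}).
\end{gathered}
\end{equation}
Fix such a realization; constants may now depend on it. By \eqref{EqLLN}, the
distribution functions of $\mu^x_\delta$, $\mu^\xi_\delta$ and $\mu^\times_\delta$
converge to those of $\tau^{1+q}d\tau$, $\tau^{1-p}d\tau$ and $0$. Moreover,
\begin{equation}\label{EqGrowth}
\mu^x_\delta((0,\tau])\le C\tau^{2+q},\qquad\mu^\xi_\delta((0,\tau])\le C\tau^{2-p}
\qquad\text{for all }\tau,\delta>0 .
\end{equation}
Since $2\abs{\mu^\times_\delta}\le\mu^x_\delta+\mu^\xi_\delta$, Theorem \ref{Kotani}
applies along every sequence $\delta\to0$. It gives $S_\delta\to S$ and
$\varphi_\delta\to\varphi$, and hence $\Theta_\delta\to\Theta$ on $(-\infty,z_+)$.

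\emph{Change of time.} By Proposition \ref{Prop}(a), if $\Theta_\delta(z)\le t$ and
$t_\delta\ge1$, then
\[
S_\delta(z)\le\Big(\int(1-(t+1)\tau)_+^2\,d\mu_\delta\Big)^{-1}.
\]
The right side is at most a constant $C(t)$ for small $\delta$. Suppose that
$\Theta\le t$ on $(-\infty,z_+)$ for some finite $t$. Then $z_+<\infty$. For $z<z_+$
and small $\delta$ we have $\Theta_\delta(z)\le t+1$, and the slope of $\Theta_\delta$
is at most $C:=C(t+2)$ until the value $t+2$ is reached. So $S_\delta\le C$ on
$(-\infty,z+1/C)$. For $z$ close to $z_+$ this contradicts $S_\delta\to\infty$ beyond
$z_+$.

Thus $\Theta$ is unbounded on $(-\infty,z_+)$. It is continuous there, and strictly
increasing where it is positive. Hence $Z(t)$ is well defined for $t>0$, and the
inverses $Z_\delta$ of $\Theta_\delta$ converge to $Z$ locally uniformly on
$(0,\infty)$. The functions
\[
m_\delta(t):=S_\delta(Z_\delta(t))^{-1/2},\qquad m_\infty(t):=S(Z(t))^{-1/2}
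\]
are nonincreasing and right-continuous, and $m_\delta\to m_\infty$ at the continuity
points of $m_\infty$. With $t_n':=(t_n-1)/t_\delta$ we have
\begin{equation}\label{EqDict}
r_n(\tau/t_\delta)=\varphi_\delta(Z_\delta(t_n'),\tau),\qquad
\frac{\psi_n}{R_\delta}=\frac{t_n}{t_\delta}\,m_\delta(t)
\quad\text{for }t\in[t_n',t_{n+1}'),
\end{equation}
where $Z_\delta(0)$ denotes the position of the first mass.

\emph{Proof of (a).} The convergence of $r:=r_n(\cdot/t_\delta)$ follows from
\eqref{EqDict}. The $k$th coordinate of $\hat x_n-x$ equals
\[
(1-r_n(\tau_k))\sigma(k)\xi_k-r_n(\tau_k)x_k=\sigma(k)\xi_k-r_n(\tau_k)\tilde x_k .
\]
Let $\Lambda$ be large. The coordinates with $t_\delta\tau_k\in[1/\Lambda,\Lambda]$
contribute
\[
\int_{[1/\Lambda,\Lambda]}\tau^{-2}\big(r^2\,d\mu_\delta^x-2r(1-r)\,d\mu_\delta^\times
+(1-r)^2\,d\mu_\delta^\xi\big)
\]
to $\norm{\hat x_n-x}^2/R_\delta^2$. This converges to the corresponding part of
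$\mathcal E(t)$. For $\tau<1/\Lambda$, stability gives $\abs r\le1$ and
$\abs{1-r}\le C\tau$, so by \eqref{EqGrowth} this range contributes at most
$C(\Lambda^{-q}+\Lambda^{p-2})$. The range $\tau>\Lambda$ contributes at most
\[
2\int_{\tau>\Lambda}\frac{d\mu_\delta^\xi}{\tau^2}
+\frac2\Lambda\int_{\tau>\Lambda}\frac{r^2}\tau\,d\mu_\delta
\le C\Lambda^{-p}+\frac{4e^{2K}}\Lambda\,\frac{t_\delta}{t_n}\,
\frac{U(t_n)^2}{R_\delta^2},
\]
by Proposition \ref{Prop}(b) with $K=M=q+2$. Since $M+1>2+q$, the ratio
$U(t_n)/R_\delta$ is bounded by \eqref{EqGrowth}. Letting $\Lambda\to\infty$ we obtain
$\norm{\hat x_n-x}^2/R_\delta^2\to\mathcal E(t)$.

By the definition of $t_\delta$ we have
$\gamma(k)^2/\sigma(k)^2\sim(t_\delta\tau_k)^{p+q}$ as $k\to\infty$, uniformly in
$\delta$. The same splitting, with the outer parts bounded by $b(\Lambda t_\delta)$
and $s(t_\delta/\Lambda)$, shows $R_B^2/R_\delta^2\to\mathcal E_B$.

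\emph{Proof of (b).} By \eqref{EqDict},
$\psi_{n^*}/R_\delta\le(t+1/t_\delta)m_\delta(t)$ for every $t>0$. Using continuity
points and then right-continuity, we get $\limsup\psi_{n^*}/R_\delta\le\inf\Psi$.

By \eqref{EqLLN} there is $c>0$ with
$\mu((0,\tau])\ge c(\tau^{2+q}+\delta^2\tau^{2-p})$ for all $\delta$ and all small
$\tau$. By monotonicity this extends to all $\tau\le1$ with a smaller $c$. Hence for
every $n$
\[
\psi_n^2\ge L(t_n)^2\ge\tfrac14t_n^2\,\mu\big((0,\tfrac1{2t_n}]\big)
\ge c'R_\delta^2\big((t_n/t_\delta)^{-q}+(t_n/t_\delta)^p\big).
\]
So $t_{n^*}/t_\delta$ stays in a compact subset of $(0,\infty)$. Suppose it converges
to $t_*$ along a sequence. For each continuity point $t>t_*$ of $m_\infty$,
monotonicity and \eqref{EqDict} give
$\liminf\psi_{n^*}/R_\delta\ge t_*m_\infty(t)$ along this sequence. Letting
$t\downarrow t_*$ we find $\liminf\psi_{n^*}/R_\delta\ge\Psi(t_*)$. Together with the
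upper bound this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Diff}]
With $\tau=\omega^2$, the measure $\mu_\infty$ is the image of
$(1+\omega^4)\,d\omega$ on $\R$, and $\mathcal E_B=\pi/\sqrt2$. We write
$\mathcal Fh(\omega)=\int h(v)e^{i\omega v}dv$.

\emph{The string.} For $\ell=\theta/\sqrt2$ let $\chi_\ell$ solve $\chi''''+\chi=1$ on
$[-\ell,\ell]$ with $\chi=\chi'=0$ at $\pm\ell$, and extend it by zero. The even
solutions of the homogeneous equation are spanned by
\[
e_1(v)=\cosh\tfrac v{\sqrt2}\cos\tfrac v{\sqrt2},\qquad
e_2(v)=\sinh\tfrac v{\sqrt2}\sin\tfrac v{\sqrt2},
\]
which satisfy $e_1''=-e_2$ and $e_2''=e_1$. On $[-\ell,\ell]$ we find
\[
\chi_\ell=1-\frac{2\sqrt2\,(e_2'(\ell)e_1-e_1'(\ell)e_2)}{\sinh\theta+\sin\theta}.
\]
For $I(\ell):=\int\chi_\ell=2\ell-2\chi_\ell'''(\ell)$ this gives $I=\sqrt2H/P^2$ and
$I'=2/P^2$.

Let $k_\ell:=\partial_\ell\chi_\ell/I'(\ell)$. This is an even homogeneous solution
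which vanishes at $\pm\ell$ and has integral one. Therefore
\begin{gather*}
k_\ell=\frac{\sqrt2}\Delta\big(e_2(\ell)e_1-e_1(\ell)e_2\big)
\quad\text{on }[-\ell,\ell],\\
k_\ell'(\ell)=-\frac P2,\qquad k_\ell''(\ell)=-\frac Q{\sqrt2},\qquad
k_\ell'''(\ell)=-\frac12 .
\end{gather*}
We claim that $\partial_\ell k_\ell=\chi_\ell''/I'$. Both sides are even homogeneous
solutions with integral zero. Differentiating $k_\ell(\ell)=0$ and
$\chi_\ell'(\ell)=0$ in $\ell$ shows that both equal $-k_\ell'(\ell)$ at $v=\ell$.
Their difference is thus a multiple of $k_\ell$ with integral zero, and it vanishes.

Choose $z(\ell)$ with $z'=2\pi/I'$, which maps $(0,\infty)$ onto $\R$, and define
$S(z(\ell)):=I(\ell)/(2\pi)$. This is a string with
$\Theta(z(\ell))=\int_0^\ell I/I'$. Regarding $\mathcal Fk_\ell$ as a function of $z$,
we have
\[
\int_{-\infty}^{z(\ell)}\mathcal Fk\,dS=\frac{\mathcal F\chi_\ell}{2\pi},\qquad
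\frac{\partial}{\partial z}\mathcal Fk_\ell=-\omega^2\,\frac{\mathcal F\chi_\ell}{2\pi},
\qquad\lim_{\ell\to0}\mathcal Fk_\ell=1 .
\]
The limit holds because $\ell k_\ell(\ell v)\to\frac34(1-v^2)$ uniformly on $[-1,1]$.
Hence $\varphi(z(\ell),\omega^2)=\mathcal Fk_\ell(\omega)$. For $\ell\le\ell'$,
Plancherel's theorem and the equation for $\chi_{\ell'}$ give
\[
\int_\R\frac{\mathcal F\chi_\ell\,\mathcal F\chi_{\ell'}}{4\pi^2}(1+\omega^4)\,d\omega
=\frac1{2\pi}\int(\chi_\ell\chi_{\ell'}+\chi_\ell''\chi_{\ell'}'')=S(z(\ell)).
\]
This proves \eqref{EqParseval} with $\nu=\mu_\infty$ for step functions, and by
density in general. So $S$ is the string of Theorem \ref{Limit}.

\emph{Time and error.} Write $k=k_\ell$. Inserting $k=-k''''$ and integrating by parts,
\begin{gather*}
\Theta(z(\ell))=-\partial_\tau\varphi(z(\ell),0)=\int_0^\ell v^2k\,dv
=\frac{\ell^2}2+2\ell k''(\ell)-2k'(\ell)=t(\theta),\\
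\int_0^\ell v^3k\,dv=\frac{\ell^3}2+3\ell^2k''(\ell)-6\ell k'(\ell)-6k(0).
\end{gather*}
The function $G(v):=\int_0^\ell(u-\abs v)_+k(u)\,du$ satisfies
$\mathcal FG=(1-\mathcal Fk)/\omega^2$. On $[0,\ell]$ we have $G''=k$ and
$G+k''=k''(\ell)+(\ell-v)/2$. Also $\int_0^\ell k^2=k(0)/2+\int_0^\ell k''G$. By
Plancherel's theorem,
\begin{align*}
\frac{\mathcal E(t(\theta))}{\mathcal E_B}&=4\sqrt2\int_0^\ell(k^2+G^2)\\
&=4\sqrt2\Big(\frac{k(0)}2+\Big(k''(\ell)+\frac\ell2\Big)\frac{t(\theta)}2
-\frac1{12}\int_0^\ell v^3k\,dv\Big)=\mathrm{eff}(\theta).
\end{align*}

\emph{Uniqueness of the minimizer.} We have $\Psi^2=2\pi t^2/I$, with
$dt/d\theta=H/2$ and $d\log I/d\theta=1/H$. So $d\Psi/d\theta$ has the sign of
$H^2-t$. This function tends to zero as $\theta\to0$, and its derivative is
$2H(H'-\frac14)$. Differentiation gives $H'=1-4\Gamma\Omega/\Delta^3$, where
\begin{align*}
\Gamma&:=\theta(\sinh\theta+\sin\theta)-2(\cosh\theta-\cos\theta)
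=\sum_{j\ge1}\frac{8j\,\theta^{4j+2}}{(4j+2)!},\\
\Omega&:=\cosh\theta\sin\theta-\cos\theta\sinh\theta
=\sum_{j\ge0}\frac{4(-4)^j\theta^{4j+3}}{(4j+3)!}.
\end{align*}
Moreover $\Delta^2=\sum_{j\ge1}4(16^j-(-4)^j)\theta^{4j+2}/(4j+2)!$. The quotients of
the coefficients of $\Gamma$ and $\Delta^2$ decrease in $j$, so $\Gamma/\Delta^2$
decreases strictly from $1/10$.

On $(0,3]$ the function $\Omega$ is positive, since $\Omega'=2\sinh\theta\sin\theta$.
There $\Omega/\theta^3$ decreases, because its derivative in $\theta^4$ is an
alternating series with decreasing terms and a negative first term. As
$\Delta/\theta^3$ increases, $\Gamma\Omega/\Delta^3$ decreases strictly from $1/5$ on
$(0,3]$. For $\theta\ge3$,
\[
\frac{\Gamma\Omega}{\Delta^3}\le\frac{\sqrt2\cosh\theta}{10(\sinh\theta-1)}
<0.16<\frac3{16}.
\]
Hence $H'-\frac14$ changes sign exactly once, from negative to positive. So $H^2-t$
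first decreases from zero and then increases, and it has at most one positive root.
By Theorem \ref{Limit}(b) the function $\Psi$ has a minimizer. The root $\theta_*$
therefore exists, and $t(\theta_*)$ is the only minimizer. Theorem \ref{Limit} now
gives the assertion.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\hspace*{-1.5em}Bakushinskii, A. B. (1984). Remarks on choosing a regularization
parameter using the quasi-optimality and ratio criterion. \emph{USSR Comput. Math.
Math. Phys.} 24(4), 181--182.

Bauer, F. and Rei\ss, M. (2008). Regularization independent of the noise level: an
analysis of quasi-optimality. \emph{Inverse Problems} 24, 055009. arXiv:0710.1045.

Becker, S. M. A. (2011). Regularization of statistical inverse problems and the
Bakushinskii veto. \emph{Inverse Problems} 27, 115010.

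Blanchard, G. and Math\'e, P. (2012). Discrepancy principle for statistical inverse
problems with application to conjugate gradient iteration. \emph{Inverse Problems}
28, 115011.

Eichinger, B., Luki\'c, M. and Woracek, H. (2024). Necessary and sufficient
conditions for universality limits. Preprint.

Hanke, M. (1995). \emph{Conjugate Gradient Type Methods for Ill-Posed Problems}.
Longman.

Hanke, M. and Raus, T. (1996). A general heuristic for choosing the regularization
parameter in ill-posed problems. \emph{SIAM J. Sci. Comput.} 17, 956--972.

Hestenes, M. R. and Stiefel, E. (1952). Methods of conjugate gradients for solving
linear systems. \emph{J. Res. Nat. Bur. Standards} 49, 409--436.

Hucker, L. and Rei\ss, M. (2024). Early stopping for conjugate gradients in
statistical inverse problems. arXiv:2406.15001.

Hucker, L., Rei\ss, M. and Stark, T. (2025). Comparing regularisation paths of
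(conjugate) gradient estimators in ridge regression. arXiv:2503.05542.

Jahn, T. (2022). Noise level free regularisation of general linear inverse problems
under unconstrained white noise. arXiv:2207.05997.

Kasahara, Y. (1975). Spectral theory of generalized second order differential
operators and its applications to Markov processes. \emph{Japan. J. Math.} 1, 67--84.

Kindermann, S. (2011). Convergence analysis of minimization-based noise level-free
parameter choice rules for linear ill-posed problems. \emph{Electron. Trans. Numer.
Anal.} 38, 233--257.

Kindermann, S. and Neubauer, A. (2008). On the convergence of the quasioptimality
criterion for (iterated) Tikhonov regularization. \emph{Inverse Probl. Imaging} 2,
291--299.

Kindermann, S., Pereverzyev Jr., S. and Pilipenko, A. (2018). The quasi-optimality
criterion in the linear functional strategy. arXiv:1709.09444.

Kindermann, S. and Raik, K. (2019). Convergence of heuristic parameter choice rules
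for convex Tikhonov regularisation. arXiv:1905.06828.

Kotani, S. (2013). Krein's strings whose spectral functions are of polynomial growth.
\emph{Kyoto J. Math.} 53, 787--814. arXiv:1304.6786.

Morigi, S., Reichel, L., Sgallari, F. and Zama, F. (2006). Iterative methods for
ill-posed problems and semiconvergent sequences. \emph{J. Comput. Appl. Math.} 193,
157--167.

Nemirovskii, A. S. (1986). The regularizing properties of the adjoint gradient method
in ill-posed problems. \emph{USSR Comput. Math. Math. Phys.} 26(2), 7--16.

Zhou, L. and Walker, H. F. (1994). Residual smoothing techniques for iterative
methods. \emph{SIAM J. Sci. Comput.} 15, 297--312.

\endgroup

\end{document}
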